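# How Long to Estimate Almost All Sparse MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A MIMO link that measures every pair of beams from two codebooks has a Kronecker sensing matrix. Shabara, Koksal and Ekici showed that such a link needs $\Omega(k^2\log\frac{n_t}{k}\log\frac{n_r}{k})$ measurements to preserve the distances between all $k$-path channels. Their theorem allows no outage. We determine the order of the optimum number of measurements when a fraction $p$ of the path configurations may be given up, for every $0\le p\le 1/2$. The quadratic bound survives an exponentially small outage. It then decreases, at a rate that we identify, toward the bound for unstructured matrices. The result holds for any fixed number of Kronecker factors, and it determines the feasible codebook sizes up to constants.

## I. Introduction

A transceiver with a large antenna array must learn the channel before it can point its beams. With analog hardware, each measurement uses one precoder at the transmitter (TX) and one combiner at the receiver (RX). Training time is therefore proportional to the number $m$ of measured beam pairs.

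Suppose the arrays have $n_t$ and $n_r$ antennas and the channel has $k$ paths. Unstructured compressed sensing would use $m=\Theta(k\log\frac{n_tn_r}{k})$ measurements [2]. However, sweeping all pairs from two codebooks produces a Kronecker sensing matrix. Shabara, Koksal and Ekici [1] proved that the Restricted Isometry Property (RIP) then requires $m=\Omega(k^2\log\frac{n_t}{k}\log\frac{n_r}{k})$. Their proof extends an inequality of Jokar and Mehrmann [3], and the order is attainable by a result of Duarte and Baraniuk [4].

That proof tests only channels whose paths all share one angle of arrival or one angle of departure. Such channels are rare, and wireless systems normally tolerate some outage. This raises the question of how the bound depends on the tolerated outage.

The closest earlier results restrict the sparsity pattern. Dasarathy et al. [5] recover a fixed $N\times N$ matrix with at most $\sigma$ nonzeros per row and column from $O(\sigma N\log^2N)$ Kronecker measurements. Roth et al. [6] prove an RIP for hierarchically sparse signals; see also [7]. For $n_t=n_r=N$, their theorem and a counting argument (Lemma 7 below) give outage $p$ with $O(k\log N\log\frac Np)$ measurements. Isometry on most supports has been studied for general matrices in [8], [9], one support at a time. Powers of $\log\frac1p$ also occur for Kronecker Johnson–Lindenstrauss maps [10], where $p$ is the failure probability of the random map. To our knowledge, the trade-off between outage and training time has not been determined.

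We determine it under the sparsity assumption of [1], namely $n_t,n_r\ge k^{1+\epsilon}$. For a fixed RIP constant, the optimum is
$$
\Theta\Big(k\log\frac{n_tn_r}{k}+s_ts_r\log\frac{n_t}{k}\log\frac{n_r}{k}\Big),\tag{1}
$$
where
$$
s_t=\min\Big\{k,\,1+\frac{\log(1/p)}{\log n_r}\Big\},\qquad s_r=\min\Big\{k,\,1+\frac{\log(1/p)}{\log n_t}\Big\}.
$$
The main theorem of [1] is the lower bound at $p=0$. For $n_t=n_r=N$, there are three regimes:

| Outage | Optimum order of $m$ |
|---|---|
| $\log(N/p)\le\sqrt{k\log N}$ | $k\log N$ |
| $\sqrt{k\log N}\le\log(N/p)\le k\log N$ | $\log^2(N/p)$ |
| $\log(N/p)\ge k\log N$ | $k^2\log^2N$ |

We prove the corresponding result for any fixed number of Kronecker factors. The lower bound also applies without RIP, to every stable estimator under a power constraint. Finally, we show that an RIP on a class defined by its sparsity pattern alone cannot attain the first regime.

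*Notations:* Logarithms are natural and $[N]=\{1,\dots,N\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. A *Gaussian matrix* with $h$ rows has independent real $\mathcal N(0,1/h)$ entries. Constants in $O$, $\Omega$ and $\Theta$ may depend on the RIP constant $\delta$, on $\epsilon$, and on the number $d$ of factors. The letter $C$ denotes constants that depend only on $\epsilon$ and $d$.

## II. System Model

We use the model of [1]. The channel is $Q=U_rQ^aU_t^H\in\mathbb C^{n_r\times n_t}$, where $U_r,U_t$ are unitary Fourier matrices. The angular channel $Q^a$ has at most $k$ nonzero entries. The columns of $F\in\mathbb C^{n_t\times m_t}$ are the precoders, and those of $W\in\mathbb C^{n_r\times m_r}$ are the combiners. RX observes $W^HQF$ plus noise. Vectorization gives
$$
y_v=G_vq+n_v,\qquad G_v=M_t\otimes M_r,
$$
with $q=\operatorname{vec}(Q^a)$, $M_t=(F^HU_t)^*$ and $M_r=W^HU_r$. Here $*$ denotes conjugation. Every pair $M_t,M_r$ is realized by some choice of beams.

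**More factors:** A planar array with separate horizontal and vertical codebooks contributes two factors. We therefore allow $d\ge2$ *modes* and write
$$
G_v=M_d\otimes\cdots\otimes M_1,\qquad M_i\in\mathbb C^{m_i\times n_i},\qquad m=\prod_im_i,\quad n=\prod_in_i.\tag{2}
$$
The entries of $q$ are indexed by *cells* $z=(z_1,\dots,z_d)\in[n_1]\times\cdots\times[n_d]$. A *support* is a set of $k$ cells. Outage is measured under the uniform distribution on supports. Path gains and noise are arbitrary.

Throughout, $n_i\ge2^{12}k$. The assumption $n_i\ge k^{1+\epsilon}$ is needed only in Section IV-B.

## III. Problem Formulation

We first recall the known results that we use or compare with. We then add outage to the RIP.

### A. Compressed Sensing Background

**Definition III.1.** A matrix $G$ has RIP of order $s$ with constant $\delta\in(0,1)$ if
$$
(1-\delta)\|x\|^2\le\|Gx\|^2\le(1+\delta)\|x\|^2\tag{3}
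$$
for every $x$ with at most $s$ nonzero entries.

**Theorem 1** ([2, Theorem 9.2]). *There is an absolute constant $C_1$ with the following property. If $s\ge1$, $N\ge2$, $\eta\in(0,1)$ and $h\ge C_1\eta^{-2}s\log N$, then an $h\times N$ Gaussian matrix has RIP of order $s$ with constant $\eta$, with probability at least $1-1/N$.*

**Theorem 2** ([4]). *If each $M_i$ has RIP of order $s$ with constant $\eta_i$, then their Kronecker product satisfies (3) on $s$-sparse vectors with $\delta=\prod_i(1+\eta_i)-1$.*

**Theorem 3** ([1, Theorem 5]). *For fixed $\delta$, RIP of order $2k$ for $M_t\otimes M_r$ implies $m=\Omega(k^2\log\frac{n_t}k\log\frac{n_r}k)$.*

### B. The Problem

**Definition III.2.** The matrix $G_v$ has *RIP with constant $\delta$ and outage $p$* if there is a family $\mathcal F$ of supports such that:

1. $\mathcal F$ contains at least a fraction $1-p$ of all supports;
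2. (3) holds whenever $\operatorname{supp}x\subseteq S\cup S'$ with $S,S'\in\mathcal F$.

Outage $0$ is exactly RIP of order $2k$. In general, the definition preserves the distance between any two channels that are not in outage. For each such channel, least squares over the supports in $\mathcal F$ has error at most $2\|n_v\|/\sqrt{1-\delta}$.

Let $m^\star(p)$ be the least $m$ for which some matrix of the form (2) has this property. Our problem is to find the order of $m^\star(p)$ for $0\le p\le1/2$.

## IV. Lower Measurement Bound

Put $L_i=\log n_i$, $L=\log n$ and $\lambda=\log(1/p)$, with $\lambda=\infty$ when $p=0$. The bound is governed by the *effective sparsities*
$$
s_i=\min\Big\{k,\ 1+\frac{\lambda}{L-L_i}\Big\}.\tag{4}
$$
Roughly, $s_i$ paths agree in every mode other than $i$ too often for this event to be discarded. The factor $M_i$ must then separate these paths by itself.

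### A. Main Results: A Bound for Every Outage Level

We start with the standard volume argument (see [11]), adapted to a constant fraction of the supports. Let
$$
c_\delta=\frac1{8\log\big(1+6/\sqrt{1-\delta}\big)}.
$$

**Lemma 4.** *Let $M\in\mathbb C^{h\times N}$, and let $s$ be a positive integer with $N\ge2^{12}s$. Let $\mathcal T$ contain at least a quarter of the $s$-subsets of $[N]$. Suppose that, for all $T,T'\in\mathcal T$,*

- *$\sum_{j\in T}\|Me_j\|^2\le8s$;*
- *$\|Mx\|^2\ge(1-\delta)\|x\|^2$ whenever $\operatorname{supp}x\subseteq T\cup T'$.*

*Then $h\ge c_\delta s\log(N/s)$.*

*Proof.* The fraction of $s$-sets that meet a given one in at least $s/2$ points is at most $2^s(s/N)^{s/2}$. Greedy selection therefore gives at least
$$
\tfrac14\,2^{-s}(N/s)^{s/2}\ge(N/s)^{s/4}
$$
members of $\mathcal T$ whose pairwise intersections have size less than $s/2$.

For each selected $T$, averaging over signs gives a vector $x_T$ with entries $\pm s^{-1/2}$ on $T$, zero elsewhere, and $\|Mx_T\|^2\le8$. Distinct vectors $x_T$ are at distance at least $1$. Their images are thus $\sqrt{1-\delta}$-separated points in a ball of radius $\sqrt8$ in $\mathbb R^{2h}$. By comparing volumes, there are at most $(1+6/\sqrt{1-\delta})^{2h}$ such points. Taking logarithms proves the claim. ∎

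Call a set of cells *covered* if it is contained in a member of $\mathcal F$. A *line in mode $i$* is a set of $n_i$ cells obtained by fixing all coordinates except the $i$th.

**Lemma 5.** *Let $\mathcal F$ contain at least a fraction $1-p\ge1/2$ of the supports. For each $i$, there is an integer $s$ with $s_i/4\le s\le k$ such that at least half of the $s$-sets lying on lines in mode $i$ are covered.*

*Proof.* Take $s=k$ if $p=0$. Otherwise, take
$$
s=\min\{k,1+\lfloor\xi\rfloor\},\qquad \xi=\frac{\log(1/(2p))}{\log(2n/n_i)}\ge0.
$$
We have $1+\lfloor\xi\rfloor\ge(1+\xi)/2$ and
$$
1+\xi=\frac{\lambda+L-L_i}{\log2+L-L_i}\ge\frac12\Big(1+\frac\lambda{L-L_i}\Big).
$$
Hence $s\ge s_i/4$.

A uniform $s$-subset of a uniform support is a uniform $s$-set of cells. It is covered whenever the support belongs to $\mathcal F$. So at most a fraction $p$ of all $s$-sets are uncovered. The fraction of all $s$-sets that lie on a line in mode $i$ is
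$$
\prod_{u=1}^{s-1}\frac{n_i-u}{n-u}\ge\Big(\frac{n_i}{2n}\Big)^{s-1}\ge2p.
$$
At most half of these can be uncovered. ∎

**Theorem 6 (Main Theorem).** *Let $\delta\in(0,1)$ and $0\le p\le1/2$. If the matrix $G_v$ in (2) has RIP with constant $\delta$ and outage $p$, then*
$$
m\ge c_\delta k\log\frac nk\qquad\text{and}\qquad m_i\ge\frac{c_\delta}4s_i\log\frac{n_i}k\quad\text{for all }i.\tag{5}
$$
*Consequently,*
$$
\boxed{\,m=\Omega\Big(k\log\frac nk+\prod_{i=1}^ds_i\log\frac{n_i}k\Big).}\tag{6}
$$
*The same conclusions hold if the upper inequality in (3) is replaced by the power constraint $\|G_v\|_F^2\le2n$.*

*Proof.* Define the energy of a cell $z$ to be $\|G_ve_z\|^2$ if $\{z\}$ is covered, and $0$ otherwise. Under either hypothesis, the average energy of a cell is at most $2$.

By Markov's inequality, at most a quarter of the supports have total energy above $8k$. So at least a quarter of them belong to $\mathcal F$ and have energy at most $8k$. Lemma 4, applied to $G_v$, gives the first inequality in (5).

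Now fix $i$ and take $s$ from Lemma 5. Among the $s$-sets on lines in mode $i$, the average energy is at most $2s$. Thus at least a quarter of them are covered and have energy at most $8s$. By averaging, the same is true within some single line.

On that line, the columns of $G_v$ are $g\otimes M_ie_j$, $j\in[n_i]$, for one fixed vector $g$, up to a fixed permutation of rows. Hence Lemma 4 applies to $\|g\|M_i$ and gives
$$
m_i\ge c_\delta s\log\frac{n_i}s\ge\frac{c_\delta}4s_i\log\frac{n_i}k.
$$
Multiplying over $i$ and combining with the first inequality gives (6). ∎

*Remark.* For $d=2$, the conclusion of Theorem 3 now holds whenever $p\le\max\{n_t,n_r\}^{-\gamma k}$, for any fixed $\gamma>0$.

*Remark.* The last sentence of Theorem 6 covers every stable estimator. Suppose that $\|\hat q(G_vq+n_v)-q\|\le\kappa\|n_v\|$, with $\kappa>1$, for all $n_v$ and all $q$ supported in a member of $\mathcal F$. For two such channels $q,q'$, the input $G_vq'$ must return $q'$. It is also a noisy observation of $q$, so $\|q-q'\|\le\kappa\|G_v(q-q')\|$. Under the power constraint, (5) therefore holds with $1-\delta=\kappa^{-2}$.

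### B. Tightness of the Measurement Bound

We show that the conditions (5) are sufficient up to constants. From now on, assume that $n_i\ge k^{1+\epsilon}$ and that the $n_i$ exceed a constant depending on $\epsilon$ and $d$. With $\beta=\epsilon/(1+\epsilon)$,
$$
k/n_i\le n_i^{-\beta},\qquad \beta L_i\le\log(n_i/k)\le L_i.\tag{7}
$$
Order the modes so that $n_1\le\dots\le n_d$. Then $1\le s_1\le\dots\le s_d$.

Put $A=M_{d-1}\otimes\cdots\otimes M_1$ and $B=M_d$. Arrange a channel as a matrix $X$ with $n_d$ columns, so that its noiseless measurement is $AXB^T$. For a cell $z$, let $a_z$ be the column of $A$ indexed by $(z_1,\dots,z_{d-1})$.

We will discard two kinds of supports. The first kind has many paths with a common coordinate. Let $D=\lceil2/\beta\rceil\ge3$. Call $z\in S$ *crowded in mode $i$* if more than $D$ cells of $S$ have $i$th coordinate $z_i$.

**Lemma 7.** *For each $i$, all but a fraction $p/8$ of the supports have at most $D\min\{k,1+\lambda/L_i\}$ cells crowded in mode $i$. This bound is at most $Dds_1$ for $i=d$, and at most $Dds_d$ for $i=d-1$.*

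The proof is in Appendix A. The second kind of support has vectors $a_z$ that align too strongly with one direction. Put
$$
\Gamma=s_d+\frac{km_d}{m}.
$$

**Lemma 8.** *Let $M_1,\dots,M_{d-1}$ be independent Gaussian matrices with $m_i\ge C_0L_i$, where $C_0=C_0(d)$ is large enough. With probability at least $1-C/n_1$, all but a fraction $p/2$ of the supports $S$ satisfy*
$$
\Big\|\sum_{z\in S}a_za_z^T\Big\|\le C\Gamma.\tag{8}
$$

The proof is in Appendix B.

The main difficulty is that path gains can have very different magnitudes. Treating each magnitude separately and adding the errors would lose a factor that grows with the number of magnitudes. The next lemma avoids this loss.

**Lemma 9.** *Let $B$ be a $b\times N$ Gaussian matrix. Let $\mathcal C$ be a fixed finite set of sequences $(Y_0,\dots,Y_J)$ of real matrices of a common size with $N$ columns. Suppose that:*

- *within each sequence, the matrices have disjoint sets of nonzero columns;*
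- *the initial segment $(Y_0,\dots,Y_l)$ takes at most $e^{H_l}$ values over $\mathcal C$, where $H_l\ge1$.*

*With probability at least $1-2\sum_le^{-H_l}$, the following holds for every sequence in $\mathcal C$ and all $w_0,\dots,w_J>0$. For $Y=\sum_lY_l$,*
$$
\big|\|YB^T\|_F-\|Y\|_F\big|\le6\,\Big\|\sum_lw_l^{-1/2}Y_l\Big\|\,\Big(\frac1b\sum_lw_lH_l\Big)^{1/2}.\tag{9}
$$

The proof is in Appendix C. It corrects $B$ one block of columns at a time, in the spirit of the sequential couplings used for transportation inequalities [12].

**Theorem 10.** *There is $K=K(\epsilon,d)$ with the following property. Let $\delta\in(0,1)$ and $0\le p\le1/2$, and suppose that*
$$
m\ge K\delta^{-2}kL,\qquad m_i\ge K\delta^{-2}s_iL_i\quad\text{for all }i.\tag{10}
$$
*Then independent Gaussian factors $M_1,\dots,M_d$ give RIP with constant $\delta$ and outage $p$, with probability at least $1-C/n_1$.*

*Proof.* Put $\eta=\delta/8$.

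*Step 1: The family.* By Theorem 1, except with probability $d/n_1$, every $M_i$ with $i<d$ has RIP of order $2Dds_1$ with constant $\eta/(2d)$. By Theorem 2, $A$ then has RIP of this order with constant $\eta$. Fix $M_1,\dots,M_{d-1}$ for which this and the conclusion of Lemma 8 hold.

Let $\mathcal F$ consist of the supports that satisfy (8) and have at most $Dds_1$ cells crowded in mode $d$. It omits at most a fraction $p/2+p/8\le p$ of the supports, and it does not depend on $B$.

If $X$ is supported on $S\cup S'$ with $S,S'\in\mathcal F$, each column of $X$ has at most $2Dds_1$ nonzero entries. Applying the RIP of $A$ to each column gives
$$
\big|\|AX\|_F^2-\|X\|_F^2\big|\le\eta\|X\|_F^2.\tag{11}
$$

*Step 2: Blocks.* Let $\mathcal X$ be the finite set of real matrices that are supported on such a union, have entries in $n^{-1}\mathbb Z$, and have Frobenius norm at most $1$. Fix $X\in\mathcal X$, supported on $S\cup S'$.

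Call a column of $X$ *dense* if it has more than $2D$ nonzero entries. One of $S,S'$ contains at least half of these entries, and they are crowded in that support. So the dense columns hold at most $4Dds_1$ nonzero entries in total.

Sort the other nonzero columns by decreasing norm, breaking ties by index. Put $s=\lceil s_1\rceil$ and $J=\lceil\log_2(2k)\rceil$. Write $X=\sum_{l=0}^JX_l$, where:

- $X_0$ keeps the dense columns and the first $s$ sorted columns;
- for $l\ge1$, $X_l$ keeps the sorted columns in positions $2^{l-1}s+1,\dots,2^ls$.

Some blocks may be incomplete or zero. Set $Y_l=AX_l$.

The segment $(X_0,\dots,X_l)$ has at most $6Dd\,2^ls$ nonzero entries. We can list them by cell, value and block, padding the list with zero values. Each record has at most $n(2n+1)(J+1)\le n^4$ possibilities. Thus Lemma 9 applies with
$$
H_l=24Dd\,2^lsL,
$$
and its failure probability is at most $C/n$.

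*Step 3: Weights.* For $l\ge1$, let $\mu_l$ be the largest squared column norm of $X_l$. Choose
$$
w_0=1/\Gamma,\qquad w_l=\mu_l+4^{-l}/s\quad(l\ge1).
$$
Because the columns are sorted, $s\mu_1\le\|X_0\|_F^2$, and $2^{l-2}s\mu_l\le\|X_{l-1}\|_F^2$ for $l\ge2$. Hence $\sum_{l\ge1}2^lsw_l\le5$. Also $sw_0\le2$, since $\Gamma\ge s_1\ge s/2$. Therefore
$$
\sum_lw_lH_l\le CL.\tag{12}
$$

The matrix $\tilde X=\sum_{l\ge1}w_l^{-1/2}X_l$ is supported on $S\cup S'$, and its columns have norm at most $1$. For a unit vector $u\in\mathbb R^{n_d}$,
$$
A\tilde Xu=\sum_{z\in S\cup S'}\tilde X_z\,u_{z_d}\,a_z,\qquad \sum_z\tilde X_z^2u_{z_d}^2\le1.
$$
By (8), it follows that $\|A\tilde X\|^2\le\|\sum_{z\in S\cup S'}a_za_z^T\|\le C\Gamma$. By (11), $\|w_0^{-1/2}Y_0\|^2\le2\Gamma$. Hence
$$
\Big\|\sum_lw_l^{-1/2}Y_l\Big\|\le C\sqrt\Gamma.\tag{13}
$$

Insert (12) and (13) in (9). Using $L\le dL_d$ and (10), we obtain, for $K$ large enough,
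$$
\big|\|AXB^T\|_F-\|AX\|_F\big|\le C\Big(\frac{s_dL}{m_d}+\frac{kL}m\Big)^{1/2}\le\eta.
$$
Together with (11), this gives $\big|\|AXB^T\|_F^2-\|X\|_F^2\big|\le4\eta$ for all $X\in\mathcal X$.

*Step 4: Arbitrary gains.* Fix $S,S'\in\mathcal F$. Let $E$ be the principal submatrix of $G_v^TG_v-I$ on $S\cup S'$. Round the entries of a real unit vector $x$ on this set toward zero, to multiples of $1/n$. The result $x'$ corresponds to a member of $\mathcal X$, and $\|x-x'\|\le\sqrt{2k}/n\le1/4$. Thus
$$
|x^TEx|\le|x'^TEx'|+2\|E\|\,\|x-x'\|\le4\eta+\|E\|/2.
$$
Taking the supremum over $x$ gives $\|E\|\le8\eta=\delta$. Since $E$ is real and symmetric, (3) follows for complex vectors as well. ∎

**Corollary 11.** *For fixed $\delta$, $\epsilon$ and $d$, uniformly in $0\le p\le1/2$,*
$$
m^\star(p)=\Theta\Big(k\log\frac nk+\prod_{i=1}^ds_i\log\frac{n_i}k\Big).
$$

*Proof.* The lower bound is Theorem 6. For the upper bound, take $m_i=\lceil K\delta^{-2}s_iL_i\rceil$ for $i<d$, and take the least $m_d$ that satisfies (10). Then $m=O(kL+\prod_is_iL_i)$. Now use (7) and $\log(n/k)\ge\beta L$. ∎

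For $d=2$, this is (1). The family $\mathcal F$ in Theorem 10 depends on the beams through (8). The next result shows that a family defined by the sparsity pattern alone would cost more.

**Proposition 12.** *Let $\mathcal F$ be a nonempty family of supports that is invariant under permutations of the indices within each mode. If $G_v$ satisfies (3) on all unions of two members of $\mathcal F$, then $m=\Omega(k\prod_iL_i)$.*

*Proof.* Every cell is covered, so every column of $G_v$ has squared norm in $[1-\delta,1+\delta]$. Lemma 4 with $s=1$, applied on a line, gives $m_i\ge c_\delta L_i$. Hence
$$
\tau_i=\min\{1/2,\ \beta L_i/(2m_i)\}=\Omega(L_i/m_i).
$$

Let $v$ be a column of $M_i$, and let $u$ be a uniform unit vector in $\mathbb C^{m_i}$. Then
$$
\mathbb P\big(|u^Hv|^2\ge\tau_i\|v\|^2\big)=(1-\tau_i)^{m_i-1}\ge e^{-2\tau_im_i}\ge k/n_i.
$$
So there is a unit vector $u_i$ such that $|u_i^Hv|^2\ge\tau_i\|v\|^2$ for at least $k$ columns $v$ of $M_i$. By invariance, some $S\in\mathcal F$ uses only these columns in every mode. With $u=u_d\otimes\cdots\otimes u_1$, the upper inequality in (3) gives
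$$
1+\delta\ge\sum_{z\in S}|u^HG_ve_z|^2\ge(1-\delta)\,k\prod_i\tau_i.
$$
The claim follows. ∎

*Remark.* As in [1], tightness refers to fixed $\delta$. The dependence on $\delta$ in (5) does not match that in (10). We also make no claim that the least-squares search over $\mathcal F$ is computationally efficient.

## V. Conclusion

We determined how many measurements a product codebook needs for sparse channels at every outage level $0\le p\le1/2$. For two arrays of $N\ge k^{1+\epsilon}$ antennas, the optimum is
$$
\Theta\big(k\log N+\min\{k\log N,\log(N/p)\}^2\big).
$$
For $d$ modes of size $N$, the exponent $2$ becomes $d$. The quadratic bound of [1] is the zero-outage end of this trade-off. At the other end, when $\log^d(N/p)=O(k\log N)$, a product codebook needs the same order of measurements as an unstructured sensing matrix.

## Appendix A: Proof of Lemma 7

The first claim is trivial if $k\le1+\lambda/L_i$, so assume otherwise.

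Suppose that exactly $u>0$ cells of a uniform support are crowded in mode $i$. Their $i$th coordinates take at most $j=\lfloor u/D\rfloor$ values. For a fixed set of $j$ values, the probability that at least $u$ cells of the support use them is at most $\binom ku(j/n_i)^u$. By (7), the probability of exactly $u$ crowded cells is therefore at most
$$
n_i^{u/D}\Big(\frac{ek}u\Big)^u\Big(\frac u{Dn_i}\Big)^u\le\Big(n_i^{1/D}\,\frac k{n_i}\Big)^u\le n_i^{-\beta u/2}.
$$
For large $n_i$, the sum over $u>D(1+\lambda/L_i)$ is at most $2n_i^{-1-\lambda/L_i}=2p/n_i\le p/8$.

The second claim follows from $L-L_1\le dL_d$ and $L-L_d\le dL_{d-1}$. ∎

## Appendix B: Proof of Lemma 8

We use two standard facts.

**(F1) Gaussian concentration** [2, Chapters 8 and 9]. If $f$ is a 1-Lipschitz function of a standard Gaussian vector, then each of the events $f\ge\mathbb Ef+u$ and $f\le\mathbb Ef-u$ has probability at most $e^{-u^2/2}$. An $h\times N$ Gaussian matrix $H$ satisfies $\|H\|\le1+(\sqrt N+u)/\sqrt h$ except with probability $e^{-u^2/2}$. Integration gives, for $\nu\ge1$,
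$$
(\mathbb E\|H\|^{2\nu})^{1/\nu}\le C(h+N+\nu)/h.
$$

**(F2) Matrix Chernoff bound** [13, Theorem 2.2]. Let $\Sigma$ be the sum of $k$ matrices sampled uniformly without replacement from a finite list of positive semidefinite $r\times r$ matrices of norm at most $R$. Then $\mathbb P(\|\Sigma\|\ge u)\le re^{-u/R}$ for $u\ge e^2\|\mathbb E\Sigma\|$.

Applying (F2) directly to (8) would lose a logarithmic factor. We remove it with a moment comparison, following the method of Haagerup and Thorbjørnsen [14] and of Bandeira and van Handel [15].

**Lemma 13.** *Let $P_j$ be finitely many positive semidefinite $r\times r$ matrices with $\|P_j\|\le1$ and $\|\sum_jP_j\|\le N$, where $N$ is a positive integer. Let $v_j$ be the columns of a Gaussian matrix with $h$ rows. For every integer $\nu\ge1$,*
$$
\mathbb E\Big\|\sum_jv_jv_j^T\otimes P_j\Big\|^\nu\le rN\Big(C\,\frac{h+N+\nu}h\Big)^\nu.
$$

*Proof.* Let $\pi$ range over the partitions of $[\nu]$, and let $|\pi|$ be the number of blocks. Write $\mathbf j\sim\pi$ if $(j_1,\dots,j_\nu)$ is constant on each block. By Wick's formula [16, Theorem 1.28],
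$$
\mathbb E\operatorname{tr}\big(v_{j_1}v_{j_1}^T\cdots v_{j_\nu}v_{j_\nu}^T\big)=\sum_\pi\alpha_\pi\mathbf 1\{\mathbf j\sim\pi\},
$$
where $\alpha_\pi\ge0$ depends only on $\pi$ and $h$. Indeed, each pairing of the $2\nu$ scalar Gaussian factors imposes equalities among the $j$'s and has a nonnegative coefficient. Hence
$$
\mathbb E\operatorname{tr}\Big(\sum_jv_jv_j^T\otimes P_j\Big)^\nu=\sum_\pi\alpha_\pi\operatorname{tr}T_\pi,\qquad T_\pi=\sum_{\mathbf j\sim\pi}P_{j_1}\cdots P_{j_\nu}.
$$

We claim that $\|T_\pi\|\le N^{|\pi|}$. Define $Vx=\sum_jP_jx\otimes e_j$, so that $\|V\|^2=\|\sum_jP_j^2\|\le N$. Read the positions from right to left, and apply one map at each position:

- At a singleton block, apply $\sum_jP_j$, which has norm at most $N$.
- At the first position met of a larger block, apply $V$. This creates a tensor factor that stores the index of the block.
- At an intermediate position of that block, apply $\sum_jP_j\otimes e_je_j^T$, which has norm at most $1$.
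- At its last position, apply $V^T$, which removes the factor.

Each map acts as the identity on the factors belonging to other blocks. The composition is $T_\pi$, and each block contributes at most a factor $N$ to its norm. This proves the claim.

Let $H$ be an $h\times N$ Gaussian matrix. The same Wick expansion gives $\mathbb E\operatorname{tr}(HH^T)^\nu=\sum_\pi\alpha_\pi N^{|\pi|}$. The expected trace above is therefore at most $r\,\mathbb E\operatorname{tr}(HH^T)^\nu\le rN\,\mathbb E\|H\|^{2\nu}$. Now apply (F1). ∎

*Proof of Lemma 8.* By Theorem 1 and (F1), except with probability $C/n_1$, we have
$$
\max_j\|M_ie_j\|^2\le2^{1/d},\qquad\|M_i\|^2\le C(1+n_i/m_i)\qquad\text{for all }i<d.\tag{14}
$$
Then $\|a_z\|^2\le2$, which proves (8) for every support if $s_d=k$. So assume that $s_d<k$, and put
$$
L'=L-L_d,\qquad\Lambda=L'+\lambda=s_dL',\qquad h=m_{d-1},\qquad m_A=m/m_d.
$$
Write $a_z=v_{z_{d-1}}\otimes g_z$. Here the $v_j$ are the columns of $M_{d-1}$, and $g_z$ is a column of $M_{d-2}\otimes\cdots\otimes M_1$. For $d=2$, set $g_z=1$.

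Fix $M_1,\dots,M_{d-2}$ satisfying (14), and keep $M_{d-1}$ random. The vectors $g_z$ have squared norm at most $2$ and span a space of dimension $r\le e^{L'}$. We work in this space. For a uniform cell $z$,
$$
\|\mathbb Eg_zg_z^T\|=\prod_{i\le d-2}\frac{\|M_i\|^2}{n_i}\le C\prod_{i\le d-2}\Big(\frac1{m_i}+\frac1{n_i}\Big)\le C\Big(\frac h{m_A}+\frac1k\Big).
$$
The last step expands the product and uses $n_i\ge k$.

By (F2) and Lemma 7, all but a fraction $p/4$ of the supports satisfy
$$
\Big\|\sum_{z\in S}g_zg_z^T\Big\|\le C\Big(\frac{kh}{m_A}+\Lambda\Big)\tag{15}
$$
and have at most $Dds_d$ cells crowded in mode $d-1$. Call these supports *regular*. Regularity does not depend on $M_{d-1}$.

Fix a regular $S$. Let $P_j$ be $1/(2D)$ times the sum of $g_zg_z^T$ over the cells $z\in S$ that have $z_{d-1}=j$ and are not crowded in mode $d-1$. Then $\|P_j\|\le1$. By (15), $\|\sum_jP_j\|\le N$ for a positive integer $N\le\min\{k,\,C(kh/m_A+\Lambda)\}$.

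Apply Lemma 13 with $\nu=\lceil4\Lambda\rceil$, followed by Markov's inequality. Since $k\le e^{L'}$, except with probability $rNe^{-\nu}\le p/n_1^2$ we have
$$
\Big\|\sum_jv_jv_j^T\otimes P_j\Big\|\le C\Big(1+\frac k{m_A}+\frac\Lambda h\Big)\le C\Gamma.\tag{16}
$$
The last inequality uses $h\ge L_{d-1}\ge L'/d$.

The expected fraction of supports that are regular and violate (16) is thus at most $p/n_1^2$. Except with probability $4/n_1^2$, this fraction is at most $p/4$. Intersect this event with (14) for $i=d-1$.

For each regular support satisfying (16), the crowded cells contribute at most $2Dds_d$ to the norm in (8). The other cells contribute at most $2D$ times the norm in (16). So (8) holds outside a fraction $p/2$ of the supports. ∎

## Appendix C: Proof of Lemma 9

Let $f$ be a polynomial of degree at most two in Gaussian variables, with $\mathbb Ef=0$. We first show that
$$
\mathbb P(f\le0)\ge1/324.\tag{17}
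$$
This is clear if $f=0$. Otherwise, hypercontractivity [16, Theorem 5.10] gives $\mathbb Ef^4\le81(\mathbb Ef^2)^2$. Hölder's inequality then gives $\mathbb E|f|\ge(\mathbb Ef^2)^{1/2}/9$. On the other hand,
$$
\tfrac12\mathbb E|f|=\mathbb E\big[|f|\mathbf 1\{f<0\}\big]\le(\mathbb Ef^2)^{1/2}\,\mathbb P(f<0)^{1/2}.
$$
These two inequalities prove (17).

Fix a sign $\sigma\in\{+1,-1\}$. For an initial segment $(Y_0,\dots,Y_l)$, let $I_l$ index the nonzero columns of $Y_l$. We recursively construct a $b\times N$ matrix $\Delta_l$, vanishing outside the columns $I_l$, and set
$$
Z_l=Z_{l-1}+Y_l(B-\Delta_l)^T,\qquad Z_{-1}=0.
$$
Both matrices will depend only on $\sigma$, on the segment, and on the columns of $B$ in $I_0\cup\dots\cup I_l$.

If $Y_l=0$, take $\Delta_l=0$. Otherwise, condition on the columns of $B$ in $I_0\cup\dots\cup I_{l-1}$. This fixes $Z_{l-1}$. The block $B_{I_l}$ is still Gaussian, because the index sets are disjoint. The function
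$$
f(B_{I_l})=\sigma\big(\|Z_{l-1}+Y_lB^T\|_F^2-\|Z_{l-1}\|_F^2-\|Y_l\|_F^2\big)
$$
is a polynomial of degree two with mean zero. By (17), the closed set $\mathcal K=\{f\le0\}$ has probability at least $1/324$.

Choose $\Delta_l$ so that $(B-\Delta_l)_{I_l}$ is a point of $\mathcal K$ nearest to $B_{I_l}$ in Frobenius norm, breaking ties lexicographically. Then
$$
\sigma\big(\|Z_l\|_F^2-\|Z_{l-1}\|_F^2-\|Y_l\|_F^2\big)\le0.\tag{18}
$$

The variable $\sqrt b\,\|\Delta_l\|_F=\sqrt b\,\operatorname{dist}(B_{I_l},\mathcal K)$ is a 1-Lipschitz function of a standard Gaussian vector. It vanishes with probability at least $1/324$. By the lower tail in (F1), its mean is at most $\sqrt{2\log324}<4$. By the upper tail,
$$
\sqrt b\,\|\Delta_l\|_F\le4+2\sqrt{H_l}\le6\sqrt{H_l}\tag{19}
$$
except with probability $e^{-2H_l}$. Take a union bound over both signs, all $l$, and all initial segments. Then (19) holds for all of them with probability at least $1-2\sum_le^{-H_l}$.

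On this event, fix a sequence and positive weights. Since the sets $I_l$ are disjoint,
$$
YB^T-Z_J=\sum_lY_l\Delta_l^T=\Big(\sum_lw_l^{-1/2}Y_l\Big)\Big(\sum_lw_l^{1/2}\Delta_l\Big)^T.
$$
The second factor has squared Frobenius norm $\sum_lw_l\|\Delta_l\|_F^2$. By (19), $\|YB^T-Z_J\|_F$ is therefore at most the right side of (9).

Finally, $\sum_l\|Y_l\|_F^2=\|Y\|_F^2$, so summing (18) gives $\sigma(\|Z_J\|_F-\|Y\|_F)\le0$. The construction with $\sigma=+1$ gives the upper bound on $\|YB^T\|_F$ in (9), and the construction with $\sigma=-1$ gives the lower bound. ∎
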